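# Minimax Regret Bounds for Restless Bandits with Observed States

Claude

*Autonomous unpublished manuscript*

## Abstract

Restless bandits model the allocation of a scarce resource among many evolving processes, such as patients or machines, whose dynamics usually have to be learned. We determine the minimax regret against the optimal policy in the episodic setting with observed states. With $n$ arms, $S$ states per arm, horizon $H$ and one activation per step, it is $\tilde\Theta(H\sqrt{nS\min\{n,S,H\}K})$ once the number of episodes $K$ exceeds a polynomial threshold. Allowing $m$ activations multiplies this rate by at most $\sqrt m$. The upper bound rests on a variance inequality for optimal policies and a bound on how much a policy can overfit within one episode.

## 1 Introduction

In a *restless bandit* [1], an agent manages $n$ Markov chains, called arms. It may activate at most $m$ of them at each step, and every arm moves whether or not it is activated. The joint state space has $S^n$ elements, but the dynamics are described by only $2nS$ transition distributions, one for each arm, state and choice of active or passive. We call these the *rows* of the model.

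A basic question is how much regret is needed to learn the optimal policy when the rows are unknown. In a tabular Markov decision process (MDP), regret scales with the square root of the number of rows [2], because each row only has to be estimated against one value function. This suggests the rate $H\sqrt{nSK}$ for $m=1$. In a restless bandit, however, the value of an arm's next state depends on the states of all other arms, so each row is tested against exponentially many functions. Existing analyses pay an extra factor of at least $\sqrt S$ or $\sqrt n$ for this. It has been open whether such a factor is necessary.

We settle this question. Let

$$d=\min\{n,S,H\}.$$

We give an algorithm $\mathfrak A$ with

$$\mathrm{regret}(\mathfrak A)=\tilde O\Big(H\sqrt{m\cdot nS\cdot d\cdot K}+mHnS^2\Big)$$

(Theorem 4.1). For $m=1$, we prove that every algorithm has regret $\tilde\Omega(H\min\{K,\sqrt{nSdK}\})$ on some instance (Theorem 6.2). Thus the extra factor is necessary, and it equals $\sqrt d$ up to logarithms. The two bounds match when $K\ge nS^3/d$, and for every $K$ when $S\le\min\{n,H\}$.

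The upper bound faces two obstacles. First, a planner can steer the other arms into a configuration whose value function is aligned with the estimation error of a row. We show that a policy makes only $\tilde O(mH)$ bits of decisions per episode, and that the arms must share these bits. Second, the return can be as large as $mH$, so the usual law of total variance gives $m^2H^2$. We prove that under an optimal policy the rewards $R_1,\dots,R_n$ of the arms satisfy

$$\mathrm{Var}\Big(\sum_i R_i\Big)\le\sum_i\mathbb E[R_i^2]\le mH^2$$

(Theorem 3.2), as they would if they were independent. A single potential function combines the two arguments.

We also show that the factor $\sqrt m$ is necessary (Theorem 6.1). If the agent activates one arm in each of $m$ large groups, our leading term is tight in all five parameters (Corollary 6.3). For a shared budget of $m>1$ activations, a gap of at most $\tilde O(\sqrt d)$ remains in the leading term. Our results are statistical, and the algorithm calls a planner.

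**Related work.** For restless bandits with observed states, regret has mostly been measured against an index policy or a relaxation [3, 4, 5]. For instance, Akbarzadeh and Mahajan [3] bound the Bayesian regret against Whittle's policy over $T$ steps by $\tilde O(mn\sqrt T)$, or $\tilde O(n^2\sqrt T)$ when passive arms also earn rewards. Under an additional assumption they improve the latter to $\tilde O(n^{3/2}\sqrt T)$. In our episodic setting, the corresponding factors for fixed $S$ are $\sqrt{mn}$ and $n$. The papers [6, 7] treat a different feedback model, in which passive arms are hidden. For discounted *rested* arms, Gast, Gaujal and Khun [8] prove upper and lower bounds of order $S\sqrt{nK}$ and $\sqrt{nSK}$, and ask about the factor $\sqrt S$ between them. We answer the restless version of that question. Our lower bound does not apply to rested arms.

The closest results concern factored MDPs. Take $m=1$ and count each arm as a factor with $2S$ rows. The bound of Osband and Van Roy [9] then reads $\tilde O(nSH^{3/2}\sqrt K)$. Tian, Qian and Sra [10] obtain $nH\sqrt{SK}$ times a factor involving the logarithm of the number of joint states, which is $n\log S$ here. Chen, Hu, Li and Wang [11] split the variance of the value function factor by factor, and we regard the leading term of our upper bound in the case $m=1$, $d=n$ as essentially theirs. We know of no earlier bound with $H$ in the minimum or with square-root dependence on $m$. The lower bounds we know of in these models grow no faster than the square root of the number of rows.

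Several of our tools come from earlier work. Bastani, Ma, Shen and Xu [12] obtain regret bounds by moving transition mass to an absorbing rewarding state, which gives one optimistic MDP that depends on no value function. We use such a state, with its mass set by fictitious observations as in Szita and Lőrincz [13]. Lee and Oh [14] showed that bonuses inversely proportional to the visit count suffice for approximate optimism. The marginal values of Section 3 appear in the dynamic pivot mechanism [15], and Theorem 3.2 is an analogue of the Efron–Stein bound for self-bounding functions [16]. Summing over action sequences is used in [17], and it parallels description-length arguments in adaptive data analysis [18]. Forcing a learner to estimate whole transition distributions is also the mechanism behind the lower bound for reward-free exploration [19].

## 2 Problem Formulation

**Restless bandit.** There are $n$ arms, each with state space $[S]$. An *action* is a set of activated arms, chosen from a known nonempty family $\mathcal A$ of sets of size at most $m$, where $1\le m\le n$. We speak of a *budget of $m$* when $\mathcal A$ consists of all sets of size at most $m$, or of all sets of size exactly $m$. Our results hold under either convention.

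A *row* $e$ consists of an arm, a state, and a label "active" or "passive". It has an unknown distribution $P_e$ over *outcomes* $o=(r,s')\in\mathcal O=\{0,1\}\times[S]$. An episode has $H$ steps. At each step the agent chooses an action, and every arm independently draws an outcome from its current row. The agent observes all outcomes and collects the rewards of the activated arms.

Rewards in $[0,1]$ reduce to this case by replacing each with a coin flip of the same mean. If passive arms also earn rewards, the upper bound and its proof hold unchanged with $m=n$.

**History tree.** We reveal the outcomes of a step one arm at a time. The histories from a given initial state then form a finite tree with three kinds of nodes.

- At a *decision node* $z$, the agent picks $a\in\mathcal A$ and moves to $za$.
- At a *chance node* $z$, one arm draws $o$ from its row $e$, and the process moves to $zo$. We write $\mathbb E_zf=\sum_oP_e(o)f(zo)$.
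- A *leaf* is a complete episode. Its payoff is the total reward divided by $mH$, which lies in $[0,1]$.

Let $V^\pi(z)$ be the expected payoff of policy $\pi$ from node $z$, including the reward already collected. Let $V(z)=\max_\pi V^\pi(z)$. Then $V(z)=\mathbb E_zV$ at chance nodes and $V(z)=\max_aV(za)$ at decision nodes. The *gap* of an action is $\Delta(z,a)=V(z)-V(za)\ge0$.

**Assumptions.** Let $z_k$ be the root determined by the initial state of episode $k$.

**Assumption 2.1.** The initial states of the $K$ episodes are fixed before the interaction begins.

They are otherwise arbitrary. Independently drawn initial states are covered by conditioning on them. The assumption is needed only when $H<\min\{n,S\}$.

**Assumption 2.2.** We have a planner that returns an optimal deterministic Markov policy for a given finite-horizon MDP.

Backward induction does this in time exponential in $n$. Planning for restless bandits is intractable in general, even with known dynamics [20].

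An algorithm $\mathfrak A$ uses the earlier episodes to choose a policy $\pi_k$ for episode $k$. Its regret, in the original units of reward, is

$$\mathrm{regret}(\mathfrak A)=mH\sum_{k=1}^K\big(V(z_k)-V^{\pi_k}(z_k)\big).$$

In the lower bounds, $\pi_k$ may be randomized and history-dependent, so learning within an episode is allowed.

## 3 Marginal Values and Optimal Policies

The optimal value does not decompose over the arms. This section shows that its fluctuations can still be charged to individual arms.

**Marginal values.** Let $V_{-i}(z)$ be the optimal value when all rewards of arm $i$, past and future, are left out of the payoff. The *marginal value* of arm $i$ is

$$M_i(z)=m\big(V(z)-V_{-i}(z)\big).$$

At a chance node $z$ with row $e$, define

$$\xi_z(o)=m\big(V(zo)-V(z)\big),\qquad v(z)=\sum_oP_e(o)\,\xi_z(o)^2.$$

The function $\xi_z$ has mean zero under $P_e$.

**Lemma 3.1.** *The following hold.*

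*(a) At every node, $0\le M_i\le1$ for all $i$, and $\sum_iM_i\le m$.*

*(b) At a chance node $z$ of arm $i$, we have $|\xi_z|\le1$ and $\mathbb E_z[M_i^2]=M_i(z)^2+v(z)$. For every other arm $j$, we have $\mathbb E_z[M_j^2]\ge M_j(z)^2$.*

*(c) At a decision node $z$, we have $M_i(za)^2\ge M_i(z)^2-2m\,M_i(z)\,\Delta(z,a)$ for all $i$ and $a$.*

**Variance of the return.** Under an optimal policy all gaps vanish, so the growth of $\sum_iM_i^2$ pays for all of the variance.

**Theorem 3.2.** *Let $R_i$ be the reward collected from arm $i$ in one episode of an optimal policy from a fixed initial state. Then $\mathrm{Var}(\sum_iR_i)\le\sum_i\mathbb E[R_i^2]\le mH^2$.*

Both results are proved in Appendix A. Optimality is essential, since an arbitrary policy could let a single outcome decide whether it collects any reward at all. The regret analysis uses a weighted form of the same argument, with part (c) accounting for suboptimal actions.

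## 4 Optimistic Algorithm

Our algorithm adds the same number $\alpha$ of fictitious observations to every row and plans in the resulting model. Given $\delta\in(0,1]$, set

$$L=\log\frac{6nSHK}{\delta},\qquad \alpha=48SL+\sqrt{\frac{dK}{mnS}}.$$

**Optimistic MDP.** Let $N_k(e)$ be the number of times row $e$ was used before episode $k$, and let $o_{e,1},o_{e,2},\dots$ be its successive outcomes. We add a symbol $\infty$ to $\mathcal O$ and define

$$\hat P^{(k)}_e(o)=\frac{\#\{j\le N_k(e):o_{e,j}=o\}}{N_k(e)+\alpha},\qquad \hat P^{(k)}_e(\infty)=\frac{\alpha}{N_k(e)+\alpha}.$$

In the MDP $\hat{\mathcal M}^{(k)}$, the arms draw independently from these rows. If any arm draws $\infty$, the reward of that step is replaced by $5mH$, and the system enters an absorbing state with no further reward.

> **Algorithm 1.** For $k=1,\dots,K$:
> 1. Build $\hat{\mathcal M}^{(k)}$ and compute an optimal policy $\pi_k$ for it.
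> 2. Run $\pi_k$ for one episode and record the outcome of every row used.

**Theoretical guarantees.** Our main upper bound is the following.

**Theorem 4.1.** *There is a universal constant $C_0$ such that, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{regret}(\mathfrak A)\le C_0\Big(HL\sqrt{mnSdK}+mHnS^2L^2\Big).$$

Up to logarithms, the first term dominates when $K\ge mnS^3/d$. Taking $\delta=1/K$ gives a bound of the same order in expectation. For $n=m=1$, the theorem gives the familiar $\tilde O(H\sqrt{SK}+HS^2)$ for a time-homogeneous MDP with two actions [14].

The three terms in $d$ are three limits on overfitting. A row has $O(S)$ parameters. A joint state has $\tilde O(n)$ bits. An episode has $\tilde O(H)$ bits of decisions per unit of budget.

## 5 Proof of Theorem 4.1

The proof has three steps. First, we give each chance node a score measuring how far the data mislead us there, and we build a potential that absorbs these errors (Lemma 5.2). Second, we show that $\hat{\mathcal M}^{(k)}$ is nearly optimistic (Lemma 5.3). Third, we show that a poor policy can look good in $\hat{\mathcal M}^{(k)}$ only if it uses rarely observed rows or reaches nodes with large scores (Lemma 5.4).

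**Scores.** We may draw all outcomes in advance. Let $(o_{e,j})_{j\le KH}$ be independent samples from $P_e$, independent across rows, and let the $j$th use of row $e$ return $o_{e,j}$. The *score* of a chance node $z$ with row $e$ is

$$D(z)=\max_{0\le N\le KH}\ \max_{|\lambda|\le1}\Big\{\lambda\sum_{j=1}^N\xi_z(o_{e,j})-\lambda^2Nv(z)\Big\}\ge0 .$$

For any node $z$, let $w_i(z)$ be the largest score among the chance nodes of arm $i$ on the path from the root to $z$, including $z$ itself. Set $w_i(z)=0$ if there are none.

Let $W=8mdL$. We call $z$ *good* if the $m$ largest of $w_1(z),\dots,w_n(z)$ sum to at most $W$, and *bad* otherwise. Descendants of bad nodes are bad. By Lemma 3.1(a), if $z$ is good then

$$\sum_iw_i(z)M_i(z')^2\le\sum_iw_i(z)M_i(z')\le W\qquad\text{for every node }z'. \tag{1}$$

A *fresh run* is a run in the true model with new randomness, during which the samples $o_{e,j}$ and the scores are held fixed. Let $b(z)$ be the largest probability, over all policies, that a fresh run from $z$ ends in a bad leaf. Let $\nu(e)$ be the number of uses of row $e$ in a fresh run of $\pi_k$ from $z_k$, and define

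$$u_k=\sum_e\mathbb E\Big[\min\Big\{1,\frac{\nu(e)}{\max\{N_k(e),1\}}\Big\}\Big].$$

We also use the functions $\varphi_\pm(y)=y\pm y^2/4$. On $[0,1]$, both are increasing and $\tfrac32$-Lipschitz.

**The good event.** Let $\mathcal E$ be the event that the following three statements hold.

**(E1)** Every score is at most $3SL$. Moreover, for every row $e$, every $N\le KH$ and every $f:\mathcal O\to[0,1]$ with mean $\mu$ under $P_e$,

$$\sum_{j=1}^N\varphi_+(f(o_{e,j}))\ge N\varphi_+(\mu)-\alpha,\qquad \sum_{j=1}^N\varphi_-(f(o_{e,j}))\le N\varphi_-(\mu)+\alpha .$$

**(E2)** $\sum_kb(z_k)\le1$.

**(E3)** $\sum_ku_k\le10nSL$.

**Lemma 5.1.** *We have $\mathbb P[\mathcal E]\ge1-\delta$.*

The proof is in Appendix B. Since (E1) holds for all $f$ at once, we may apply it to functions that depend on the samples.

From now on we fix samples for which $\mathcal E$ holds, and we fix an episode $k$. At a chance node with row $e$, we abbreviate $N=N_k(e)$ and $o_j=o_{e,j}$. Sums over $j$ run from $1$ to $N$.

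**The potential.** Define

$$\epsilon=\frac{W}{m^2\alpha}=\frac{8dL}{m\alpha},\qquad \Psi(z)=\min\Big\{1,\ \frac1W\sum_iw_i(z)M_i(z)^2\Big\},\qquad Q(z)=\epsilon\,\varphi_+(\Psi(z)).$$

We have $\epsilon\le1/(6m)$ because $\alpha\ge48dL$. Also, $0\le Q\le2\epsilon$.

**Lemma 5.2.** *At a good decision node $z$, every action satisfies*

$$Q(za)\ge Q(z)-\tfrac12\Delta(z,a). \tag{2}$$

*At a good chance node $z$,*

$$\Big|\sum_j\big(V(zo_j)-V(z)\big)\Big|\le\sum_j\big(Q(zo_j)-Q(z)\big)+2\alpha. \tag{3}$$

*Proof.* Let $z$ be good and let $z'$ be a child of $z$. The weights do not decrease along a path, so (1) gives

$$\Psi(z)=\frac1W\sum_iw_i(z)M_i(z)^2,\qquad\Psi(z')\ge\frac1W\sum_iw_i(z)M_i(z')^2. \tag{4}$$

*Decision nodes.* By (4), Lemma 3.1(c) and (1), we have $\Psi(za)\ge\Psi(z)-2m\Delta(z,a)$. Hence $Q(za)\ge Q(z)-3\epsilon m\Delta(z,a)$. This proves (2), since $\epsilon m\le1/6$.

*Chance nodes.* Let $z$ belong to arm $i$, and write $D=D(z)$ and $v=v(z)$. Since $w_i(z)\ge D$, Lemma 3.1(b) and (4) give $\mathbb E_z\Psi\ge\Psi(z)+Dv/W$. Apply (E1) to $f(o)=\Psi(zo)$ and use $\varphi_+'\ge1$. This yields

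$$\sum_j\big(Q(zo_j)-Q(z)\big)\ge\frac{\epsilon NDv}{W}-\epsilon\alpha\ge\frac{NDv}{m^2\alpha}-\alpha. \tag{5}$$

If $D>0$, take $\lambda=\pm D/(m\alpha)$ in the definition of the score. This is allowed because $D\le3SL\le\alpha$. We obtain

$$\Big|\sum_j\xi_z(o_j)\Big|\le m\alpha+\frac{NDv}{m\alpha}.$$

If $D=0$, letting $\lambda\to0$ from either side shows that the sum is zero, so the same bound holds. Dividing by $m$ and using (5) proves (3). ∎

**Values in the optimistic MDP.** Let $\hat V^\pi$ and $\hat V$ be the value of $\pi$ and the optimal value in $\hat{\mathcal M}^{(k)}$, defined on the same tree with the same normalization. They lie in $[0,6]$ and agree with $V$ at the leaves. At a chance node, each of them satisfies

$$(N+\alpha)\,\hat V(z)=\sum_j\hat V(zo_j)+\alpha Y(z), \tag{6}$$

where $Y(z)\in[5,6]$ is the payoff on drawing $\infty$.

**Lemma 5.3.** *At every node, $\hat V\ge G$, where $G=V+Q-2\epsilon-2\varphi_-(b)$.*

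*Proof.* We use induction from the leaves. Note that $G\le V\le1$ everywhere, which settles the leaves. At a bad node, $b=1$, so $G\le1-\tfrac32<0\le\hat V$.

At a good decision node, choose $a$ with $\Delta(z,a)=0$. Then $Q(za)\ge Q(z)$ by (2), and $b(za)\le b(z)$. Therefore $\hat V(z)\ge\hat V(za)\ge G(za)\ge G(z)$.

At a good chance node, $b(z)=\mathbb E_zb$. By (3) and (E1), we have $\sum_jG(zo_j)\ge NG(z)-4\alpha$. Now (6) and the induction hypothesis give

$$(N+\alpha)\hat V(z)\ge NG(z)-4\alpha+5\alpha\ge(N+\alpha)G(z).\qquad∎$$

For the other direction, let $\pi=\pi_k$ and $h=V-V^\pi\in[0,1]$. Set $\rho(e)=\min\{1,5\alpha/N_k(e)\}$, with $\rho(e)=1$ if $N_k(e)=0$. During a fresh run of $\pi$, toss an independent coin with bias $\rho(e)$ at each use of row $e$. Let $g(z)$ be the probability, starting from $z$, that some coin lands heads or the run ends in a bad leaf.

**Lemma 5.4.** *At every node, $\hat V^\pi\le J$, where*

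$$J=V-Q+2\epsilon-\tfrac13\varphi_+(h)+16\,\varphi_-(g).$$

*Proof.* We have $J\ge-\tfrac5{12}+16\varphi_-(g)$ everywhere. If $g(z)\ge\tfrac12$, then $J(z)\ge7-\tfrac5{12}\ge\hat V^\pi(z)$. So we may assume that $g(z)<\tfrac12$, which implies that $z$ is good. We again use induction from the leaves. At a good leaf, $g=h=0$ and $J\ge V=\hat V^\pi$.

At a decision node, let $a=\pi(z)$ and $\Delta=\Delta(z,a)$. On passing from $z$ to $za$, both $V$ and $h$ decrease by $\Delta$, and $g$ is unchanged. The term $-Q$ increases by at most $\Delta/2$, by (2). The term $-\tfrac13\varphi_+(h)$ also increases by at most $\Delta/2$. Hence $\hat V^\pi(z)=\hat V^\pi(za)\le J(za)\le J(z)$.

At a chance node, write $\rho=\rho(e)$ and $\bar g=\mathbb E_zg$, so that $g(z)=\bar g+\rho(1-\bar g)$. Both $\rho$ and $\bar g$ are at most $g(z)<\tfrac12$. In particular, $N\rho=5\alpha$. Since $\varphi_-'\ge\tfrac34$ on $[0,\tfrac12]$,

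$$\varphi_-(\bar g)\le\varphi_-(g(z))-\tfrac38\rho.$$

Also, $h(z)=\mathbb E_zh$. Applying (3) to $V-Q$, and (E1) to $h$ and $g$, we get

$$\sum_jJ(zo_j)\le NJ(z)-6N\rho+\big(2+\tfrac13+16\big)\alpha\le NJ(z)-11\alpha.$$

By (6) and the induction hypothesis, $(N+\alpha)\hat V^\pi(z)\le NJ(z)-5\alpha$. This is at most $(N+\alpha)J(z)$, because $J(z)\ge-\tfrac5{12}$. ∎

**Summing over episodes.** Since $\pi_k$ is optimal in $\hat{\mathcal M}^{(k)}$, Lemmas 5.3 and 5.4 give $G(z_k)\le J(z_k)$. Using $Q\ge0$ and $\varphi_-(y)\le y\le\varphi_+(y)$, we obtain

$$V(z_k)-V^{\pi_k}(z_k)\le12\epsilon+6b(z_k)+48g(z_k).$$

The probability that some coin lands heads is at most $\sum_e\mathbb E[\min\{1,\nu(e)\rho(e)\}]\le5\alpha u_k$. Hence $g(z_k)\le b(z_k)+5\alpha u_k$. Summing over $k$ and applying (E2) and (E3),

$$\mathrm{regret}(\mathfrak A)\le mH\big(12\epsilon K+54+2400\,\alpha nSL\big)=\frac{96HLdK}{\alpha}+54mH+2400\,\alpha\, mHnSL.$$

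Substituting the value of $\alpha$ proves Theorem 4.1. ∎

## 6 Lower Bounds

The instances in this section have a fixed initial state and known deterministic rewards. Throughout, $c_0>0$ is a universal constant. We begin with the bound obtained by counting rows.

**Theorem 6.1.** *Let $n\ge2m$, $S\ge4$, $H\ge3$ and $K\ge1$. For every algorithm, there is a restless bandit with a budget of $m$ on which*

$$\mathbb E[\mathrm{regret}(\mathfrak A)]\ge c_0H\min\big\{mK,\sqrt{mnSK}\big\}.$$

The next theorem shows that the additional factor $\sqrt d$ is necessary.

**Theorem 6.2.** *Let $n\ge2$, $S\ge4$, $H\ge3$ and $K\ge1$. For every algorithm, there is a restless bandit with a budget of one on which*

$$\mathbb E[\mathrm{regret}(\mathfrak A)]\ge\frac{c_0H}{\log^2S}\min\big\{K,\sqrt{nSdK}\big\}.$$

In the construction, the agent sets one sign in each of roughly $d$ helper arms. Another arm later draws an index $j$ and a sign from an unknown row. The reward rate doubles if that sign agrees with the sign of helper $j$. Although the arms move independently and their rewards simply add, the budget performs this comparison: each arm requires a periodic pattern of activations, and only matching patterns fit into one schedule. The agent therefore has to learn roughly $d$ signs for each of roughly $nS$ rows.

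**Corollary 6.3.** *Let $S\ge4$ and $H\ge3$. Suppose the arms form $m$ groups of size $n/m\ge2$, and the agent activates one arm in each group. Let $d'=\min\{n/m,S,H\}$. For every algorithm, there is an instance on which*

$$\mathbb E[\mathrm{regret}(\mathfrak A)]\ge\frac{c_0H}{\log^2S}\min\big\{mK,\sqrt{mnSd'K}\big\}.$$

When $n\ge m\min\{S,H\}$, we have $d'=d$, and this matches the leading term of Theorem 4.1 up to logarithms. The proofs are in Appendix C.

## 7 Conclusion

For restless bandits with observed states and one activation per step, the minimax regret for large $K$ exceeds the rate suggested by tabular MDPs by a factor of $\sqrt{\min\{n,S,H\}}$, up to logarithms. Planning in a single optimistic model attains this rate, and its leading term grows only as the square root of the budget.

Two questions remain open. The first is how much of the factor $\sqrt d$ is necessary under a large shared budget. The second is whether the term $mHnS^2$ can be removed when $d<S$ or $m>1$.

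## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 3.1

(a) Rewards are nonnegative, so $V_{-i}\le V$. Run an optimal policy from $z$, and let $R_i\le H$ be the reward of arm $i$ over the whole episode. The same policy is feasible in the definition of $V_{-i}$, so

$$V_{-i}(z)\ge V(z)-\frac{\mathbb E[R_i]}{mH}.$$

Hence $0\le M_i(z)\le\mathbb E[R_i]/H\le1$. Summing over $i$ gives $\sum_iM_i(z)\le m$.

(b) The outcomes of arm $i$ affect neither the feasible actions nor the laws of the other arms' outcomes. By backward induction, $V_{-i}$ does not depend on them. So at a chance node of arm $i$, we have $V_{-i}(zo)=V_{-i}(z)$ for every $o$. Therefore

$$\xi_z(o)=M_i(zo)-M_i(z)\in[-1,1].$$

At any chance node, $V$ and each $V_{-j}$ equal their expectations over the children, so $M_j(z)=\mathbb E_zM_j$. Thus $\mathbb E_z[M_j^2]-M_j(z)^2$ is the variance of $M_j(zo)$. It is nonnegative, and for $j=i$ it equals $v(z)$.

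(c) Since $V_{-i}(za)\le V_{-i}(z)$, we have $M_i(za)-M_i(z)\ge-m\Delta(z,a)$. Now apply $y^2\ge x^2+2x(y-x)$ with $x=M_i(z)\ge0$ and $y=M_i(za)$. ∎

### A.2 Proof of Theorem 3.2

Under an optimal policy, every action taken has zero gap almost surely. So $mV$ is a martingale along the path, with final value $\sum_iR_i/H$. Its variance is the expected sum of $v(z)$ over the chance nodes visited.

By Lemma 3.1(b) and (c), the quantity $\sum_iM_i^2$ grows in expectation by at least $v(z)$ at each chance node, and it does not decrease at decision nodes. It starts at a nonnegative value and ends at $\sum_iR_i^2/H^2$. This proves the first inequality. The second follows from $R_i\le H$ and $\sum_iR_i\le mH$. ∎

## Appendix B: Proof of Lemma 5.1

We use the inequality $e^x\le1+x+x^2$ for $|x|\le1$. With Lemma 3.1(b), it gives

$$\sum_oP_e(o)\exp\big(\lambda\xi_z(o)-\lambda^2v(z)\big)\le1\qquad(|\lambda|\le1). \tag{7}$$

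### B.1 Proof of (E1)

Let $P_{e,N}$ be the empirical distribution of the first $N\ge1$ samples of row $e$. The method of types [21, Theorem 11.2.1] gives

$$\mathbb P\big[N\,\mathrm{KL}(P_{e,N}\|P_e)>x\big]\le(N+1)^{|\mathcal O|}e^{-x}.$$

Here $|\mathcal O|=2S$ and $N+1\le e^L$. Take $x=3SL$ and a union bound over the $2nS\cdot KH$ pairs $(e,N)$. With probability at least $1-\delta/3$, we have $N\,\mathrm{KL}(P_{e,N}\|P_e)\le3SL$ for all of them.

The variational formula for relative entropy states that $\mathbb E_{P'}X\le\mathrm{KL}(P'\|P)+\log\mathbb E_Pe^X$. So, on the event above,

$$\sum_{j=1}^NX(o_{e,j})\le3SL\qquad\text{for every }X:\mathcal O\to\mathbb R\text{ with }\mathbb E_{P_e}e^X\le1. \tag{8}$$

By (7) and (8), every score is at most $3SL$.

Next, let $X$ be either $\varphi_+(\mu)-\varphi_+(f)$ or $\varphi_-(f)-\varphi_-(\mu)$. In both cases $\mathbb EX=-\mathrm{Var}(f)/4$ and $|X|\le\tfrac32|f-\mu|$. Therefore

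$$\mathbb Ee^{X/9}\le1-\frac{\mathrm{Var}(f)}{36}+\frac{9}{4}\cdot\frac{\mathrm{Var}(f)}{81}=1.$$

By (8), $\sum_jX(o_{e,j})\le27SL\le\alpha$.

### B.2 Proof of (E2)

We first bound the tail of one score. Fix a chance node $z$, an integer $N\ge1$ and $x>0$. Write $\Sigma=\sum_{j\le N}\xi_z(o_{e,j})$. The inequality $\lambda\Sigma-\lambda^2Nv(z)>x$ holds for some $\lambda\in(0,1]$ exactly when

$$\Sigma>\min_{0<\lambda\le1}\big(x/\lambda+\lambda Nv(z)\big).$$

The minimizer is deterministic. By (7) and Markov's inequality at that value of $\lambda$, this event has probability at most $e^{-x}$. The same argument applies to negative $\lambda$. A union bound over $N$ gives

$$\mathbb P[D(z)>x]\le2KHe^{-x}. \tag{9}$$

**Case $d=S$.** Under (E1), any $m$ scores sum to at most $3mSL\le W$. So no node is bad, and $b=0$.

**Case $d=n$.** The row of $z$ and the function $\xi_z$ depend only on the step, the joint state, the action, and the outcomes drawn so far in that step. Hence there are at most $Hn(2S)^{2n}$ distinct scores. By (9), the probability that one of them exceeds $4nL$ is at most

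$$2KH^2n(2S)^{2n}e^{-4nL}\le\tfrac\delta3\,e^{2L+2nL-4nL}\le\tfrac\delta3.$$

Outside this event no node is bad, and again $b=0$.

**Case $d=H$.** Fix a leaf $y$. The weight $w_i(y)$ is a maximum of $H$ scores, and it depends only on the samples of the rows of arm $i$. So $w_1(y),\dots,w_n(y)$ are independent. By (9),

$$\mathbb Ee^{w_i(y)/2}\le\int_0^\infty\min\{1,2KH^2t^{-2}\}\,dt=2H\sqrt{2K}\le e^L.$$

Markov's inequality and a union bound over sets of $m$ arms give

$$\mathbb P[y\text{ is bad}]\le n^me^{mL}e^{-W/2}\le e^{2mL-4mHL}.$$

Let $p(y)$ be the product of the true probabilities of the outcomes on the path to $y$. Any policy reaches $y$ with probability at most $p(y)$. Therefore

$$b(z_k)\le\sum_yp(y)\,\mathbf 1\{y\text{ is bad}\},$$

where the sum is over the leaves below $z_k$. For each fixed sequence of actions, the numbers $p(y)$ sum to one. Thus $\sum_yp(y)=|\mathcal A|^H\le(n+1)^{mH}\le e^{mHL}$.

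By Assumption 2.1, the root $z_k$ does not depend on the samples. Hence $\mathbb E[b(z_k)]\le e^{2mL-3mHL}\le e^{-L}$. By Markov's inequality, (E2) fails with probability at most $Ke^{-L}\le\delta/3$.

### B.3 Proof of (E3)

Fix a row $e$, and let

$$X_k=\min\Big\{1,\frac{N_{k+1}(e)-N_k(e)}{\max\{N_k(e),1\}}\Big\}.$$

The first episode that uses $e$ contributes $X_k=1$. In later episodes, $X_k\le\log_2(N_{k+1}(e)/N_k(e))$, because $\min\{1,x\}\le\log_2(1+x)$. So $\sum_kX_k\le1+\log_2(KH)\le\tfrac32L$.

Let $\bar X_k$ be the conditional expectation of $X_k$ given the observations before episode $k$. This is exactly the term of row $e$ in $u_k$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{k'\le k}(\bar X_{k'}/2-X_{k'})\big)$ is a supermartingale. With probability at least $1-e^{-L}$, it follows that

$$\sum_k\bar X_k\le2\sum_kX_k+2L\le5L.$$

A union bound over the $2nS$ rows shows that (E3) fails with probability at most $\delta/3$. Adding the three failure probabilities proves the lemma. ∎

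## Appendix C: Proofs for Section 6

In each construction, the unknown parameters are independent uniform signs. We bound the regret averaged over these signs, which implies the bound for some fixed instance. We use a standard testing inequality.

**Lemma C.1.** *Let $\theta$ be a uniform sign, and let $\omega$ be a random element independent of $\theta$. Let $N=N(\omega)$ be a nonnegative integer with $\mathbb EN\le\mu$, and set $\eta=\min\{1/2,(8\mu)^{-1/2}\}$. Given $(\theta,\omega)$, let $\sigma_1,\dots,\sigma_N$ be independent signs with mean $\eta\theta$. Then any function of $(\omega,\sigma_1,\dots,\sigma_N)$ differs from $\theta$ with probability at least $1/4$.*

*Proof.* The relative entropy between the two possible laws of one sign is $\eta\log\frac{1+\eta}{1-\eta}\le4\eta^2$. Given $\omega$, Pinsker's inequality bounds the total variation distance between the two laws of the sample by $\eta\sqrt{2N}$. The error probability is therefore at least $\tfrac12(1-\eta\,\mathbb E\sqrt{2N})\ge\tfrac14$. ∎

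### C.1 Proof of Theorem 6.1

**Construction.** There are $m$ safe arms and $n-m$ risky arms. Every arm has a start state and two absorbing states, *paying* and *dead*. Activating a paying arm gives reward one, and all other rewards are zero. Set

$$C=S-3,\qquad q=\frac m{2n},\qquad\mu=\frac{Kq}{C},$$

and take $\eta$ as in Lemma C.1.

At step 1, the action has no effect. Each safe arm moves to an *offer* state. Each risky arm becomes *live* with probability $q$ and dies otherwise. A live arm moves to one of $C$ offer states, chosen uniformly.

At step 2, an arm in an offer state dies if it is passive. If activated, a safe arm becomes paying with probability $1/2$. Risky arm $i$ in offer state $c$ becomes paying with probability $(1+\eta\theta_{i,c})/2$. An activated arm that does not become paying dies.

**Regret.** Suppose that at most $m$ risky arms are live. An optimal policy activates the live arms with $\theta_{i,c}=+1$ and spends the rest of the budget on safe arms.

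Call a live arm *misclassified* if the learner activates it at step 2 and $\theta_{i,c}=-1$, or leaves it passive and $\theta_{i,c}=+1$. The learner activates at most $m$ offers. Its expected number of paying arms is therefore at most

$$\frac m2+\frac\eta2\Big(\#\{\text{live arms with }\theta_{i,c}=+1\}-\#\{\text{misclassified arms}\}\Big).$$

So each misclassified arm costs at least $(H-2)\eta/2$.

After each episode, reveal to the learner what every live arm would have done if activated. This can only help it. Now condition on the states after step 1 of the current episode, and fix a live arm $i$ in offer state $c$. The number of earlier observations of the pair $(i,c)$ is independent of $\theta$ and has mean at most $\mu$. Apply Lemma C.1 with $\omega$ containing all other past randomness and the learner's own randomness. The arm is misclassified with probability at least $1/4$.

Given that one risky arm is live, Markov's inequality shows that fewer than $m$ others are live with probability at least $1/2$. So the expected number of live arms, counted only when there are at most $m$ of them, is at least $(n-m)q/2\ge m/8$. The expected regret is therefore at least

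$$K\cdot\frac m8\cdot\frac14\cdot\frac{(H-2)\eta}{2},\qquad\text{where }\eta=\min\Big\{\frac12,\sqrt{\frac{nC}{4mK}}\Big\}.$$

The theorem follows from $H-2\ge H/3$ and $C\ge S/4$. ∎

### C.2 Proof of Theorem 6.2

Let $p=\lceil\log_2S\rceil+1$ and $\ell=2p+1$. If $d<16\ell$, the claim follows from Theorem 6.1 with $m=1$. So assume that $d\ge16\ell$, and set

$$B=\Big\lfloor\frac d{8\ell}\Big\rfloor,\qquad C=\Big\lfloor\frac S{8\ell}\Big\rfloor,\qquad T=\Big\lfloor\frac{H-1}{\ell}\Big\rfloor,\qquad n'=n-B.$$

Then $2\le B\le C$, $\;T\ge H/(2\ell)\ge4B$ and $n'\ge n/2$. Let $\mu=K/(n'CB)$, and take $\eta$ as in Lemma C.1.

**Rounds.** The state of an arm consists of a *phase* in $[\ell]$, a binary *flag*, and a *mode*. The phase advances cyclically at every step and is the same for all arms. A *round* ends after phase $\ell$, and modes change only on that transition. We choose the initial phase so that an episode consists of a round $0$ with $H-T\ell\in[\ell]$ steps, followed by $T$ full rounds.

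**Jobs.** A *pattern* is a subset of $[2p]$ containing exactly one element of each pair $\{1,2\},\dots,\{2p-1,2p\}$. Two patterns are disjoint exactly when they are complements in $[2p]$. There are $2^{p-1}\ge2B$ patterns that contain phase 1. Choose distinct ones $I_{j,\sigma}$ for $j\in[B]$ and $\sigma\in\{\pm1\}$.

A *job* with pattern $I$ is an absorbing mode. Its flag is raised at the start of each round and lowered whenever the arm is passive in a phase of $I$. It pays one when activated in phase $\max I$ with the flag raised. Thus a job pays in a round exactly when it is activated in every phase of its pattern. No other mode pays.

**Helper arms.** There are $B$ helpers. Helper $j$ uses its mode to count rounds from $0$ to $j$. Let $s_j=+1$ if it is activated in phase $\ell$ of round $j$, and $s_j=-1$ otherwise. It then becomes a job with pattern $[2p]\setminus I_{j,s_j}$. Phase $\ell$ belongs to no pattern, so choosing $s_j$ costs no reward.

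**Main arms.** The other $n'$ arms change mode independently of the actions. At the end of round 0, main arm $i$ becomes *live* with probability $1/n'$ and dies otherwise. A live arm enters a waiting mode $c$, chosen uniformly from $[C]$.

At the end of each later round, a waiting arm *fires* with probability $1/T$. On firing, it draws $j$ uniformly from $[B]$ and a sign $\sigma$ with mean $\eta\theta_{i,c,j}$. It then becomes a job with pattern $I_{j,\sigma}$.

A helper has at most $B+3\le4C$ modes, and a main arm has $2+C+2B\le4C$ modes. So each arm has at most $8\ell C\le S$ states. All rows are time-homogeneous.

**The reward of an episode.** Suppose that exactly one main arm $i$ is live. Let $c$ be its waiting mode, let $\tau$ be the round at whose end it fires, and let $(j,\sigma)$ be its draw. We define these variables even when $\tau>T$.

There are no jobs in rounds 0 and 1, and helper 1 is a job from round 2 onward. With one activation per step, at most two jobs can pay in a round. Two can do so exactly when their patterns are complementary. All helper patterns contain phase 2, so the only possible pair is arm $i$ with helper $j$, and it requires $s_j=\sigma$. The total reward is therefore at most

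$$T-1+\big(T-\max\{\tau,j\}\big)^+\,\mathbf 1\{s_j=\sigma\}. \tag{10}$$

An agent attains (10) by serving the complementary pair when it exists, and any one job otherwise.

**A comparison policy.** Consider the following policy, which knows $\theta$. If the number of live main arms after round 0 is not one, it continues optimally. Actions in round 0 have no effect, so in this case it does at least as well as the learner in expectation.

If exactly one main arm is live, the policy serves jobs so as to attain (10). In round $j'\le B$, it sets $s_{j'}=\sigma$ if the live arm has already fired, and $s_{j'}=\theta_{i,c,j'}$ otherwise.

Condition on exactly one arm being live, and on $(i,c,\tau,j)$. These variables are independent of $\theta$ and of the earlier episodes. If $\tau<j$, the comparison policy attains the largest possible value of (10).

If $\tau\ge j$, the learner chooses $s_j$ before seeing $\sigma$. The expected advantage of the comparison policy is then at least

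$$(T-\tau)^+\,\eta\;\mathbb P[s_j\ne\theta_{i,c,j}].$$

The learner's information about $\theta_{i,c,j}$ comes only from earlier signs drawn with the same triple $(i,c,j)$. Their number is independent of $\theta$ and of the actions, and its mean is at most $\mu$. Apply Lemma C.1 with $\omega$ containing all other past randomness and the learner's own randomness. This gives $\mathbb P[s_j\ne\theta_{i,c,j}]\ge1/4$.

**Summing over episodes.** Exactly one main arm is live with probability $(1-1/n')^{n'-1}\ge1/e$. There are at least $T/4$ integers $t\in[B,T/2]$, and each satisfies $\mathbb P[\tau=t]\ge1/(2T)$. Since $j\le B$,

$$\mathbb E\big[(T-\tau)^+\mathbf 1\{\tau\ge j\}\big]\ge\frac T4\cdot\frac1{2T}\cdot\frac T2=\frac T{16}.$$

The expected regret over $K$ episodes is therefore at least

$$\frac{KT\eta}{64e}=\frac{T}{64e}\min\Big\{\frac K2,\sqrt{\frac{n'CBK}{8}}\Big\}.$$

Finally, $T\ge H/(2\ell)$, $n'\ge n/2$, $C\ge S/(16\ell)$, $B\ge d/(16\ell)$ and $\ell=O(\log S)$. This proves the theorem. ∎

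### C.3 Proof of Corollary 6.3

Place an independent copy of the random instance from Theorem 6.2, with $n/m$ arms, in each group. The optimal expected reward is the sum of those of the groups, so the regret is the sum of their regrets.

An algorithm for the whole system induces a randomized algorithm for any one group, obtained by drawing and simulating the other groups internally. The proof of Theorem 6.2 bounds the regret averaged over the random instance, so it applies to each group. Adding the $m$ bounds proves the corollary. ∎
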